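# The Smoothed Complexity of Edge Elimination in Graph-Based Convex Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduction techniques for Graph-based Convex Clustering (GCC) eliminate edges whose endpoints share a cluster center. The set of such edges changes along the clusterpath, and we ask how often it changes when the data are noisy. Suppose the graph and its weights are fixed before Gaussian noise of standard deviation $\sigma$ is added to $n$ bounded data points. The expected number of changes is then polynomial in $n$ and $1/\sigma$ on every tree, under every fusion norm. The same holds on every graph if the norm is linearly isometric to $\ell_1$. For every other norm, including the Euclidean norm in the plane, we construct data and sparse cyclic graphs with unit weights whose clusterpath visits $2^{\Omega(n)}$ partitions. It still does so after every data point and every weight is perturbed arbitrarily by up to a constant independent of $n$. A weighted variant has $2^{\Omega(n/\log n)}$ partitions in expectation under Gaussian noise of any fixed variance.

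## Introduction

The GCC method (Hocking et al. 2011) gives each data point its own center and penalizes the differences between centers along the edges of a graph. Varying the regularization parameter traces out the clusterpath. Han and Zhang (2016) accelerate its computation by eliminating edges that are predicted to lie inside a cluster. For the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, they propose the Eater rules for tree-based convex clustering (TCC) and the inexact Cigar rules for cyclic-graph-based convex clustering (CGCC). They observe that the Cigar rules are least effective where the clusterpath changes frequently.

This observation raises a question that does not depend on any particular rule. How often does the set of eliminable edges change on noisy data, and do cycles matter?

Several results bound the complexity of regularization paths. On the complete graph with equal weights, clusters never split (Chiquet, Gutierrez, and Rigaill 2017). For scalar data on a weighted chain, the worst case is quadratic (Bento, Furmaniak, and Ray 2018). Exponential examples are known for parametric minimum cuts (Carstensen 1983), the Lasso (Mairal and Yu 2012) and support vector machines (Gärtner, Jaggi, and Maria 2012). Smoothed analysis (Spielman and Teng 2004) asks whether such examples survive noise. In the work closest to ours, Li and Singer (2018) show that the Lasso examples do not: a small Gaussian perturbation of the design makes the path polynomial.

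In this paper, we show that the answer for the GCC model depends on both the graph and the norm. Table 1 gives the results for the three usual norms, and the theorems cover all norms. To our knowledge, these are the first smoothed bounds for convex clustering with a non-polyhedral norm, and the first exponential lower bounds for convex clustering that withstand noise.

| Model | $\ell_1$ | $\ell_2$, $p\ge2$ | $\ell_\infty$, $p=2$ | $\ell_\infty$, $p\ge3$ |
|---|---|---|---|---|
| TCC | polynomial | polynomial | polynomial | polynomial |
| CGCC | polynomial | $2^{\Omega(n)}$ | polynomial | $2^{\Omega(n)}$ |

Table 1: The largest expected number of changes in a fixed dimension $p$ for $\sigma=1/n$, with the graph and weights fixed before the noise.

We use several earlier ideas. The upper bounds condition on all but one random variable, as is common in smoothed analysis (Beier and Vöcking 2006). The $\ell_1$ case is close in spirit to the shadow bounds of Dadush and Hähnle (2016). The lower bound uses parallel drawings of graphs (Whiteley 1996) and von Staudt's classical addition of lengths. It also uses repeated folding, as in the examples of Klee and Minty (1972) and Telgarsky (2016). The new point is that cycles can fold at exponentially small lengths while all forces stay of constant size. Noise in the data acts only as a force, so it does not erase the small scales.

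All proofs are in the supplementary material at the end.

## Overview on The GCC Model and Its Switches

The data matrix $\mathbf X\in\mathbb R^{n\times p}$ has rows $\mathbf x_i$. The graph is simple and connected, with $n\ge2$ vertices, $m$ edges and weights $w_e>0$. For centers $\mathbf A$ with rows $\boldsymbol\alpha_i$ and an edge $e$ oriented from $j$ to $i$, we write $\mathbf a_e=\boldsymbol\alpha_i-\boldsymbol\alpha_j$. These vectors are the rows of $\mathbf{CA}$, where $\mathbf C$ is the incidence matrix. For $\lambda>0$, let $\mathbf A(\lambda)$ be the unique solution of

$$\min_{\mathbf A}\ \tfrac12\|\mathbf A-\mathbf X\|_F^2+\lambda\,\Omega(\mathbf A),\qquad \Omega(\mathbf A)=\sum_e w_e\|\mathbf a_e\|. \tag{1}$$

Here $\|\cdot\|$ is any norm on $\mathbb R^p$, with dual norm $\|\cdot\|_*$. Rescaling the norm only rescales $\lambda$, so we assume $\|\mathbf a\|_2\le\|\mathbf a\|\le\kappa\|\mathbf a\|_2$. For the $\ell_q$ norms one can take $\kappa\le\sqrt p$.

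A norm is of *$\ell_1$ type* if its unit ball is the convex hull of $\pm\mathbf b_1,\dots,\pm\mathbf b_p$ for some basis. The $\ell_q$ norm is of this type exactly when $q=1$, or $p=1$, or $(q,p)=(\infty,2)$.

**Definition 1.** An edge $e$ is *eliminable* at $\lambda$ if $\mathbf a_e(\lambda)=\mathbf 0$. Its number of *switches* $N_e$ is the supremum of all $t$ such that its status alternates along some sequence $\lambda_0<\dots<\lambda_t$. We set $N=\sum_eN_e$.

In the *smoothed model*, $\mathbf X=\mathbf X_0+\sigma\mathbf G$. The rows of $\mathbf X_0$ have Euclidean norm at most 1, and $\mathbf G$ has independent standard normal entries. The graph, the weights and $\mathbf X_0$ do not depend on $\mathbf G$.

## Switches in The TCC Model

In this section, we bound the length of the clusterpath and then convert length into a number of switches.

### The Length of The Clusterpath

The next two lemmas hold on every graph. They hold for problem (1), and also for the *contracted problem*, in which a constraint $\boldsymbol\alpha_i=\boldsymbol\alpha_j$ is added for one edge.

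**Lemma 1.** *If $\lambda w_e>\sqrt n\,\|\mathbf X\|_F$, then $e$ is eliminable at $\lambda$.*

**Lemma 2.** *The solution is Lipschitz in $\lambda$. Its total length over $\lambda\in(0,\infty)$, in the Frobenius norm, is at most $3\|\mathbf X\|_F\sqrt{m\log(\kappa n)}$.*

### The Elimination Region

Fix an edge $e$ with endpoints $i,j$, and put $\boldsymbol\xi=(\mathbf x_i-\mathbf x_j)/2$. Let $\widetilde{\mathbf X}$ be $\mathbf X$ with rows $i$ and $j$ replaced by their mean. When $\boldsymbol\alpha_i=\boldsymbol\alpha_j$, we have

$$\|\mathbf A-\mathbf X\|_F^2=\|\mathbf A-\widetilde{\mathbf X}\|_F^2+2\|\boldsymbol\xi\|_2^2 .$$

Hence the solution $\widetilde{\mathbf A}(\lambda)$ of the contracted problem depends only on $\widetilde{\mathbf X}$.

For a vertex set $S$ containing $i$ but not $j$, let $\mathbf y_S(\lambda)=\sum_{l\in S}(\widetilde{\mathbf x}_l-\widetilde{\boldsymbol\alpha}_l(\lambda))$. Let $w(\partial S)$ be the total weight of the edges leaving $S$. Consider the condition

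$$\|\boldsymbol\xi+\mathbf y_S(\lambda)\|_*\le\lambda\, w(\partial S). \tag{2}$$

**Lemma 3.** *(i) If $e$ is a bridge, it is eliminable if and only if (2) holds for the side $S$ of the bridge containing $i$. (ii) If the norm is of $\ell_1$ type, $e$ is eliminable if and only if (2) holds for every $S$ containing $i$ but not $j$.*

### The Polynomial Bound

In the smoothed model, $\boldsymbol\xi$ is independent of $\widetilde{\mathbf X}$. A switch therefore occurs when a moving convex set passes over an independent Gaussian point, and Lemma 2 limits how far the set moves.

**Theorem 1.** *In the smoothed model, for any norm and any weights, every bridge $e$ satisfies*

$$\mathbb E N_e\le 1+4n\sqrt{m\log(\kappa n)}\,\sqrt{\sigma^{-2}+p}.$$

*In particular, the TCC model has $\mathbb EN=O\big(n^{5/2}\sqrt{(\sigma^{-2}+p)\log(\kappa n)}\big)$.*

Some remarks on Theorem 1: *(1) The bound does not depend on the weights, which may differ by exponential factors. (2) It does not require the clusterpath to be piecewise linear.*

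## Switches in The CGCC Model

For norms of $\ell_1$ type, the same argument applies to every edge.

**Theorem 2.** *In the smoothed model with a norm of $\ell_1$ type, every edge of every weighted graph satisfies*

$$\mathbb E N_e\le 1+8pn\sqrt{m\log(\kappa n)}\,\sqrt{\sigma^{-2}+p}.$$

For the rest of this section, fix a norm that is not of $\ell_1$ type. The letter $K$ denotes constants that depend only on this norm.

### Linear Inequalities from Cycles

A unit vector $\mathbf b$ is *exposed* if some $\mathbf f_{\mathbf b}$ with $\|\mathbf f_{\mathbf b}\|_*=1$ attains its maximum over the unit ball only at $\mathbf b$. We take $\mathbf f_{-\mathbf b}=-\mathbf f_{\mathbf b}$. The function

$$\pi_{\mathbf b}(\mathbf a)=\|\mathbf a\|-\langle\mathbf f_{\mathbf b},\mathbf a\rangle$$

is nonnegative and vanishes exactly on the ray $\mathbb R_{\ge0}\mathbf b$.

The exposed points are dense among the extreme points of the ball (Rockafellar 1970, Theorem 18.6). They therefore span $\mathbb R^p$. Since the norm is not of $\ell_1$ type, they include a linearly dependent set of pairwise non-parallel vectors. Take a minimal such set and adjust signs and lengths. This gives positive multiples $\mathbf d_1,\dots,\mathbf d_\nu$ of exposed vectors such that

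$$\nu\ge3,\qquad \mathbf d_1+\dots+\mathbf d_\nu=\mathbf 0,\qquad\text{any }\nu-1\text{ of them are independent.} \tag{3}$$

For the Euclidean norm, three coplanar unit vectors at angles of $120^\circ$ will do.

Scale so that $\mathbf d:=\mathbf d_1$ has norm 1, and extend it to a basis $\mathbf b_1=\mathbf d,\mathbf b_2,\dots,\mathbf b_p$ of exposed vectors. We write $a^1,\dots,a^p$ for the coordinates of $\mathbf a$ in this basis.

A *frame* is an oriented graph with a *hub* vertex $o$ and an exposed vector as the label of each edge. A label $\pm\mathbf d_j$ stands for the corresponding unit vector. A *placement* assigns positions $\mathbf r_i$ to the vertices, with $\mathbf r_o=\mathbf 0$. It is a *drawing* if each edge vector $\mathbf a_e$ is a nonnegative multiple of its label.

**Lemma 4.** *Consider a finite system of homogeneous linear inequalities with rational coefficients in variables $t_1,\dots,t_h\ge0$. There is a frame with vertices $V_1,\dots,V_h$, each reached from the hub by an edge labelled $\mathbf d$, with the following properties.*

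1. *Every drawing places each $V_l$ at $t_l\mathbf d$ for some solution $(t_1,\dots,t_h)$, and every solution arises in this way.*
2. *All positions in a drawing have norm at most a constant times $\sum_l t_l$.*

### Stage Construction

Let $\rho=1/1000$. A *stage* is a frame attached to two *input* vertices. Each of its edges is either *hard* or *soft*. It is built in three steps.

1. Apply Lemma 4 to nonnegative variables $c,y,c',y',u,v$ with
$$c'=\rho c,\qquad y'\ge\rho\,(c+4|y-3c|),\qquad u=3\rho c,\qquad v=\rho y. \tag{4}$$
The vertices $V_{c'}$ and $V_{y'}$ are the *outputs*. Their edges from the hub are soft, and the other edges are hard.
2. Add a path of $2(p-1)$ soft edges, labelled $\pm\mathbf b_2,\dots,\pm\mathbf b_p$, from $V_c$ to the first input. Add another such path from $V_y$ to the second input.
3. Add a vertex $V_z$ and a hard edge labelled $\mathbf d$ from $V_u$ to $V_z$. This edge is the *probe*. Add a path of $2p$ soft edges, labelled $\pm\mathbf b_1,\dots,\pm\mathbf b_p$, from $V_v$ to $V_z$.

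A *chain* is a sequence of stages with a common hub, in which the outputs of each stage are the inputs of the next.

For a placement of one stage, let $\ell$ be the total length of its soft edges in the norm $\|\cdot\|$. Let $\Pi=\sum_e\pi_e(\mathbf a_e)$, where $\pi_e$ is the function $\pi_{\mathbf b}$ for the label $\mathbf b$ of $e$.

Suppose the inputs are at $\mathbf P,\mathbf Q$ with $P^1,Q^1\ge0$. Every drawing then has $c=P^1$ and $y=Q^1$, and it places $V_z$ at $z\mathbf d$ for some $z\ge u$. Put $y'_{\min}=\rho(c+4|y-3c|)$. The minimum of $\ell$ over drawings is

$$\ell_{\min}=\sum_{l\ge2}\big(|P^l|+|Q^l|\big)+\rho c+y'_{\min}+\rho\max(3c-y,0),$$

and every drawing satisfies

$$\ell-\ell_{\min}\ \ge\ |y'-y'_{\min}|+|z-\max(u,v)|. \tag{5}$$

We call the minimizing drawing *canonical*. For inputs at $c\mathbf d$ and $y\mathbf d$, it has $c'+y'\le\ell_{\min}\le17\rho(c+y)$. Summing a geometric series, a chain of any length drawn canonically from such inputs has

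$$\text{total soft length}\ \le\ (c+y)/50. \tag{6}$$

We now turn labels into dual variables. Fix $\varepsilon\in(0,1/2]$. For an edge labelled $\mathbf b$, set $\boldsymbol\phi_e=\mathbf f_{\mathbf b}$ if it is hard and $\boldsymbol\phi_e=(1-\varepsilon)\mathbf f_{\mathbf b}$ if it is soft. The *energy* of a placement is

$$H_0=\sum_e\big(\|\mathbf a_e\|-\langle\boldsymbol\phi_e,\mathbf a_e\rangle\big). \tag{7}$$

Each stage contributes at least $\Pi/2+\varepsilon\ell$ to the energy, and exactly $\varepsilon\ell$ in a drawing.

**Lemma 5.** *Every placement of a chain with inputs at $\mathbf P,\mathbf Q$ satisfies*

$$\sum_i\|\mathbf r_i\|+\sum_e\|\mathbf a_e\|\le K\big(H_0/\varepsilon+\|\mathbf P\|+\|\mathbf Q\|\big),$$

*where $K$ depends neither on $\varepsilon$ nor on the number of stages.*

A *perturbed energy* of a chain is any function of the form

$$H=\sum_e\big(\mu_e\|\mathbf a_e\|-\langle\boldsymbol\phi_e,\mathbf a_e\rangle\big)+\sum_i\langle\mathbf g_i,\mathbf r_i\rangle,\qquad |\mu_e-1|\le\varepsilon^2,\quad\|\mathbf g_i\|_*\le\varepsilon^2 . \tag{8}$$

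The second sum omits the hub and the two inputs of the chain. A pair $(\mathbf P,\mathbf Q)$ is *aligned* if $P^1>0$ and $\sum_{l\ge2}(|P^l|+|Q^l|)\le P^1$. Its *ratio* is $Q^1/P^1$.

**Lemma 6.** *There is an $\varepsilon>0$ such that the following holds for chains of every length. Let the inputs be aligned with ratio $s\in[2,4]$. Let a placement minimize a perturbed energy with the hub and the inputs held fixed. Then:*

1. *The outputs of the first stage are aligned, and their ratio is within $1/5$ of $1+4|s-3|$.*
2. *The probe of the first stage has length zero if $s\le2.8$, and positive length if $s\ge3.2$.*

Lemma 6 puts no lower bound on the size of the inputs. One tolerance therefore serves all stages, although their sizes decay exponentially. We fix this $\varepsilon$ from now on.

### The Exponential Bound

It remains to make the first ratio move with $\lambda$. Let $\tau>0$ be small and let $M=\lceil\tau^{-3/2}\rceil$. The instance is built as follows.

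1. Take a chain of $k$ stages, and call its two inputs the *sources*.
2. For each source, add $M$ *driver* vertices. Each driver is reached from the hub by a hard edge labelled $\mathbf d$. It is also joined to its source by a *plain* edge, meaning one with $\boldsymbol\phi_e=\mathbf 0$.
3. Add a mirror copy of all this, sharing the hub, with every label and every $\boldsymbol\phi_e$ negated.
4. Join $M$ leaves to the hub by plain edges.

For $\theta\in[0,7]$, define $\mathbf T_\theta\in\mathbb R^{n\times p}$ as follows. Its rows are $(1+\theta)\tau\mathbf d$ at the drivers of the first source and $(5+\theta)\tau\mathbf d$ at those of the second. They are negated at the mirror drivers, and all other rows are zero. With $\boldsymbol\Phi$ the matrix with rows $\boldsymbol\phi_e$, the data are

$$\mathbf X_0=\mathbf C^T\boldsymbol\Phi+\mathbf T_0. \tag{9}$$

**Lemma 7.** *There is a $\tau>0$, independent of $k$, with the following property. Let $\mathbf X=\mathbf X_0+\mathbf Z$, where all rows of $\mathbf Z$ have Euclidean norm at most $\tau^2$, and let $|w_e-1|\le\tau^2$ for all $e$. For $\theta\in[0,7]$, put $\lambda=1-\theta\tau\|\mathbf d\|_2^2$ and $\mathbf r_i=\boldsymbol\alpha_i(\lambda)-\boldsymbol\alpha_o(\lambda)$. Then $\lambda\ge1/2$, and in the original copy:*

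1. *The sources are aligned, and their ratio is within $1/5$ of $(5+\theta)/(1+\theta)$.*
2. *For each $j$, the placement of stages $j,\dots,k$ minimizes a perturbed energy with the hub and the inputs of stage $j$ held fixed.*

Combining Lemmas 6 and 7 gives the main result.

**Theorem 3.** *For every norm that is not of $\ell_1$ type, there are constants $K,\eta>0$ such that the following holds. For each $k\ge1$, there are a connected graph with at most $Kk$ vertices and at most $Kk$ edges, a set of $k$ probe edges, and data $\mathbf X_0$ with rows in the Euclidean unit ball. Let $\mathbf X$ be any data with each row within Euclidean distance $\eta$ of the corresponding row of $\mathbf X_0$, and let the weights be any numbers in $[1-\eta,1+\eta]$.*

*Then each of the $2^k$ subsets of the probes is the set of eliminable probes at some $\lambda\ge\eta$. In particular, the clusterpath visits at least $2^k$ partitions, and $N\ge2^k-1$.*

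**Corollary 1.** *For such a norm, every $\sigma>0$ and every $k\ge2$, there is a weighted instance of the smoothed model with $n\le Kk(1+\sigma^2\log k)$ that visits at least $2^k$ partitions with probability at least $1/2$. Consequently, for a fixed norm, $\mathbb EN$ is bounded by a polynomial in $n$ and $1/\sigma$ on all weighted graphs if and only if the norm is of $\ell_1$ type.*

Some remarks on Theorem 3: *(1) The perturbation may be adversarial, and the weights may depend on it. (2) The graphs have bounded treewidth, since consecutive stages share only the hub and two other vertices. Theorem 1 therefore does not extend from trees to graphs of bounded treewidth. (3) The constant $\eta$ comes from compactness arguments, and we do not estimate it.*

## Conclusion and Future Work

We have shown that, under noise, the set of eliminable edges changes polynomially often in expectation on trees. On cyclic graphs it can change exponentially often, unless the norm is of $\ell_1$ type. Two questions remain. First, our upper bounds fix the graph and weights before the noise, and our lower bound uses a designed graph. Neither covers a minimum spanning tree with Gaussian weights recomputed from the noisy data. Second, Theorem 3 obtains $2^k$ partitions by adding $O(k)$ edges to a tree. We do not know whether a tree with $k$ extra edges always has $\mathbb EN\le2^{O(k)}\mathrm{poly}(n,1/\sigma)$.

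## Supplementary Material

### Proof of Lemma 1

If $\|\mathbf a\|\ge\|\mathbf b\|\ge t>0$, then

$$\Big(1-\frac t{\|\mathbf a\|}\Big)\mathbf a-\Big(1-\frac t{\|\mathbf b\|}\Big)\mathbf b=\Big(1-\frac t{\|\mathbf a\|}\Big)(\mathbf a-\mathbf b)+\frac{t(\|\mathbf a\|-\|\mathbf b\|)}{\|\mathbf a\|}\,\frac{\mathbf b}{\|\mathbf b\|},$$

and the right side has norm at most $\|\mathbf a-\mathbf b\|$.

Suppose $e$ is not eliminable, and let $\mathbf c$ be the center of one of its endpoints. Move every center different from $\mathbf c$ a small distance $t$ toward $\mathbf c$, measured in $\|\cdot\|$. Equal centers stay equal. By the identity above, no edge becomes longer, and $e$ becomes shorter by $t$. So the penalty decreases by at least $\lambda w_et$.

The quadratic term increases by at most $t\sqrt n\|\mathbf X-\mathbf A\|_F+O(t^2)$. Comparison with the zero matrix gives $\|\mathbf X-\mathbf A\|_F\le\|\mathbf X\|_F$. Optimality therefore forces $\lambda w_e\le\sqrt n\|\mathbf X\|_F$. ∎

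### Proof of Lemma 2

We may assume $\mathbf X\ne\mathbf 0$. Let $\mathbf A,\mathbf A'$ be the solutions at $\lambda<\lambda'$. Adding the two strong convexity inequalities gives

$$\|\mathbf A-\mathbf A'\|_F^2\le(\lambda'-\lambda)\big(\Omega(\mathbf A)-\Omega(\mathbf A')\big). \tag{10}$$

Put $\beta_1=\sqrt n\|\mathbf X\|_F$ and $\beta_0=\|\mathbf X\|_F/(\sqrt2\kappa m)$. By Lemma 1, edges with $\lambda w_e>\beta_1$ contribute nothing to the right side of (10). Hence the path is Lipschitz, and almost everywhere

$$\|\dot{\mathbf A}(\lambda)\|_F\le\sqrt2\kappa\sum_{e:\,\lambda w_e\le\beta_1}w_e .$$

Let $\Lambda=\bigcup_e[\beta_0/w_e,\beta_1/w_e]$. Outside $\Lambda$, this sum contains only edges with $\lambda w_e<\beta_0$. The length outside $\Lambda$ is therefore at most $\sqrt2\kappa m\beta_0=\|\mathbf X\|_F$.

Next let $D(\lambda)=\frac12\|\mathbf X-\mathbf A(\lambda)\|_F^2$, which lies in $[0,\frac12\|\mathbf X\|_F^2]$. Optimality at $\lambda$ gives $D(\lambda')-D(\lambda)\ge\lambda(\Omega(\mathbf A)-\Omega(\mathbf A'))$. With (10), this yields $\lambda\|\dot{\mathbf A}\|_F^2\le\dot D$ almost everywhere. By the Cauchy–Schwarz inequality,

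$$\int_\Lambda\|\dot{\mathbf A}\|_F\,d\lambda\le\Big(\tfrac12\|\mathbf X\|_F^2\int_\Lambda\frac{d\lambda}\lambda\Big)^{1/2}\le\|\mathbf X\|_F\sqrt{\tfrac m2\log\frac{\beta_1}{\beta_0}} .$$

Since $\beta_1/\beta_0\le\kappa n^3$, the two parts add up to at most the stated bound. ∎

### Proof of Lemma 3

Let $\mathcal L$ be the subspace of matrices whose rows $i$ and $j$ agree, and let $\mathbf R=\mathbf X-\widetilde{\mathbf A}$. The edge is eliminable if and only if $\widetilde{\mathbf A}$ solves (1). As $\Omega$ is a seminorm, this means

$$\langle\mathbf R,\mathbf U\rangle\le\lambda\Omega(\mathbf U)\quad\text{for all }\mathbf U,\text{ with equality at }\mathbf U=\widetilde{\mathbf A}.$$

Optimality in the contracted problem already gives the equality, and the inequality for $\mathbf U\in\mathcal L$. Let $\mathbf 1_S\mathbf a$ be the matrix with rows $\mathbf a$ on $S$ and zero elsewhere. The inequality for all matrices $\mathbf 1_S\mathbf a$ is exactly (2), so (2) is necessary.

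For (i), every $\mathbf U$ can be written as $\mathbf U'+\mathbf 1_S\mathbf a$ with $\mathbf U'\in\mathcal L$ and $\Omega(\mathbf U)=\Omega(\mathbf U')+\Omega(\mathbf 1_S\mathbf a)$. So (2) is sufficient.

For (ii), decompose each coordinate of $\mathbf U$ in the basis $\mathbf b_1,\dots,\mathbf b_p$ into its level sets. This writes $\mathbf U$ as a matrix with constant rows plus a nonnegative combination of matrices $\mathbf 1_S\mathbf b_l$, and $\Omega$ is additive over the decomposition. If $S$ does not separate $i$ from $j$, the term lies in $\mathcal L$. Otherwise it is covered by (2) for $S$ or its complement, since $\mathbf R$ is orthogonal to matrices with constant rows. ∎

### Proof of Theorems 1 and 2

Condition on $\widetilde{\mathbf X}$. Then $\boldsymbol\xi$ is Gaussian with covariance $\frac{\sigma^2}2\mathbf I$. Its component in any direction is independent of the orthogonal components and has density at most $1/(\sqrt\pi\sigma)$.

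Add a margin $\beta>0$ to the right side of (2), and call the resulting criterion of Lemma 3 the *test*. Fix $\lambda<\lambda'$ and put $\delta=\sqrt n\|\widetilde{\mathbf A}(\lambda)-\widetilde{\mathbf A}(\lambda')\|_F$. From $\lambda$ to $\lambda'$, each $\mathbf y_S$ moves by Euclidean distance at most $\delta$, and each right side increases. We bound the probability that the test holds at $\lambda$ and fails at $\lambda'$.

- For a bridge, $\boldsymbol\xi$ must lie in a convex set but outside a translate of it by distance at most $\delta$. Each line parallel to the translation meets this region in an interval of length at most $\delta$. The probability is at most $\delta/(\sqrt\pi\sigma)$.
- For a norm of $\ell_1$ type, the test imposes one lower and one upper bound on each $\langle\boldsymbol\xi,\mathbf b_l\rangle/\|\mathbf b_l\|_2$. Each bound tightens by at most $\delta$. The probability is at most $2p\delta/(\sqrt\pi\sigma)$.

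Let $\chi=1$ in the first case and $\chi=2p$ in the second. Sum over the consecutive points of any finite grid, and apply Lemma 2 with data $\widetilde{\mathbf X}$. The expected number of such failures is at most

$$\frac{3\chi\sqrt n\,\|\widetilde{\mathbf X}\|_F\sqrt{m\log(\kappa n)}}{\sqrt\pi\,\sigma}. \tag{11}$$

Say that $e$ *splits* at least $t$ times if there are $\lambda_1<\lambda_1'<\dots<\lambda_t<\lambda_t'$ such that $e$ is eliminable at each $\lambda_l$ and at no $\lambda_l'$. For all small $\beta$, continuity shows that the test then holds near each $\lambda_l$ and fails near each $\lambda'_l$. Every sufficiently fine and wide grid thus records at least $t$ failures. Applying Fatou's lemma along the grids, and then as $\beta\to0$, bounds the expected number of splits by (11).

Finally, $N_e$ is at most one plus twice the number of splits, $\mathbb E\|\widetilde{\mathbf X}\|_F\le\sqrt{n(1+p\sigma^2)}$, and $6/\sqrt\pi<4$. ∎

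### Proof of Lemma 4

Start with the edges from the hub, which force $V_l$ to lie at $t_l\mathbf d$ with $t_l\ge0$. Suppose two vertices are forced to lie at $t\mathbf d_1$ and $t'\mathbf d_1$, with $t,t'\ge0$. We construct their sum in three steps.

1. Add a path from the hub to the vertex at $t'\mathbf d_1$, with labels $-\mathbf d_\nu,\dots,-\mathbf d_2$ in this order. By (3), its steps must be $-t'\mathbf d_\nu,\dots,-t'\mathbf d_2$. Its first new vertex lies at $-t'\mathbf d_\nu$.
2. Add a vertex reached from $t\mathbf d_1$ by an edge labelled $-\mathbf d_\nu$, and from $-t'\mathbf d_\nu$ by an edge labelled $\mathbf d_1$. It must lie at
$$t\mathbf d_1-t'\mathbf d_\nu=(t+t')\mathbf d_1+t'\mathbf d_2+\dots+t'\mathbf d_{\nu-1}.$$
3. Add a path from the hub to this vertex, with labels $\mathbf d_1,\dots,\mathbf d_{\nu-1}$ in this order. Its first new vertex must lie at $(t+t')\mathbf d_1$.

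These steps can be drawn for all $t,t'\ge0$, and all new positions are linear in $(t,t')$.

After clearing denominators, each inequality of the system compares two sums of variables, with repetitions allowed. Construct both sums, using the hub for an empty sum. An edge labelled $\mathbf d$ from the smaller side to the larger side enforces the inequality.

If such an edge is parallel to an existing one, subdivide it into two edges with the same label. The new vertex lies between the old endpoints, so both properties are preserved and the graph is simple. ∎

### Proof of Lemma 5

For one stage, $\Pi+\ell+\|\mathbf P\|+\|\mathbf Q\|$ is a continuous, positively homogeneous function of the placement. If it vanishes, the placement is a drawing in which all variables in (4) and all soft edges are zero. Every vertex is then at the origin. By compactness of the unit sphere, the sum of the norms of all positions and edge vectors of the stage is at most $K(\Pi+\ell+\|\mathbf P\|+\|\mathbf Q\|)$.

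The outputs of a stage are joined to the hub by soft edges. So the norms of the inputs of each later stage sum to at most the value of $\ell$ for the preceding stage. Summing over the stages and using $H_0\ge\varepsilon\sum(\Pi+\ell)$ proves the claim. ∎

### Proof of Lemma 6

Suppose there are counterexamples along a sequence $\varepsilon\to0$. Passing to a subsequence, we may assume that the same assertion fails in all of them. By homogeneity we may take $P^1=1$. The inputs then lie in a compact set, so we may assume that they converge.

By Lemma 5 and (8), every placement with these inputs satisfies

$$|H-H_0|\le K\varepsilon H_0+K\varepsilon^2 .$$

Compare the minimizer with the canonical drawing of the whole chain. In that drawing, the first outputs satisfy $c'+y'\le6\rho$. By (6), the later stages have total soft length at most $0.12\rho$. The minimizer therefore satisfies

$$H_0/\varepsilon\le\ell_{\min}+0.12\rho+o(1).$$

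All stages have nonnegative energy. Hence the first stage has $\Pi\to0$ and $\ell\le\ell_{\min}+0.12\rho+o(1)$, and it is bounded by Lemma 5. Along a subsequence, it converges to a drawing with $\ell\le\ell_{\min}+0.12\rho$. Write $s$ for the limiting ratio. By (5), this drawing has

$$c'=\rho,\qquad \big|y'/\rho-1-4|s-3|\big|\le0.12,\qquad \big|z/\rho-\max(3,s)\big|\le0.12 .$$

The outputs converge to $\rho\mathbf d$ and $y'\mathbf d$, so assertion 1 eventually holds. If $s\ge3.2$, then $z-u\ge0.08\rho$, so the probe eventually has positive length.

It remains to show that, when $s\le2.8$, the probe eventually has length exactly zero. Write $\mathbf r_u,\mathbf r_v,\mathbf r_z$ for the positions of $V_u,V_v,V_z$ in the minimizer. Consider the terms of $H$ that belong to the edges and interior vertices of the soft path from $V_v$ to $V_z$. Let $\Psi(\mathbf x)$ be their minimum over the interior vertices, with $V_v$ held at $\mathbf r_v$ and $V_z$ placed at $\mathbf x$.

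These terms sum to at least $\Pi/2+(\varepsilon-K\varepsilon^2)\ell-K\varepsilon^2$, where $\Pi$ and $\ell$ now refer to the path. So $\Psi$ is a finite convex function for small $\varepsilon$. Moreover, for every $\mathbf x$,

$$\Psi(\mathbf x)/\varepsilon\ \to\ |x^1-\rho s|+\sum_{l\ge2}|x^l|. \tag{12}$$

The upper bound in (12) comes from the shortest drawing of the path. For the lower bound, the preceding estimate shows that minimizing paths are bounded and that their limit points are drawings.

If finite convex functions converge pointwise, their subgradients at convergent points approach the subdifferential of the limit function at the limit point (Rockafellar 1970, Theorem 24.5). Here $\mathbf r_z\to z\mathbf d$ with $z\ge3\rho>\rho s$. By (12), the subgradients $\mathbf h$ of $\Psi/\varepsilon$ at $\mathbf r_z$ are therefore bounded and satisfy $\langle\mathbf h,\mathbf d\rangle\to1$.

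Let $\mu$ be the coefficient of the probe in (8). The point $\mathbf r_z$ minimizes

$$\mu\|\mathbf x-\mathbf r_u\|-\langle\mathbf f_{\mathbf d},\mathbf x\rangle+\langle\mathbf g_z,\mathbf x\rangle+\Psi(\mathbf x).$$

So the norm has a subgradient at $\mathbf r_z-\mathbf r_u$ of the form $\mathbf f=\mathbf f_{\mathbf d}-\varepsilon\mathbf h+O(\varepsilon^2)$. Since $\mathbf f_{\mathbf d}$ exposes $\mathbf d$, the dual norm is differentiable at $\mathbf f_{\mathbf d}$, with gradient $\mathbf d$. Thus

$$\|\mathbf f\|_*=1-\varepsilon+o(\varepsilon)<1 .$$

A subgradient of a norm at a nonzero point has dual norm 1, so $\mathbf r_z=\mathbf r_u$. Every assertion thus eventually holds, which is a contradiction. ∎

### Proof of Lemma 7

Here $\varepsilon$ is fixed and $\tau\to0$. All estimates are uniform in $k$, $\theta$, $\mathbf Z$ and the weights. Translating all data does not change the $\mathbf r_i$. So we may assume that the rows $\mathbf z_i$ of $\mathbf Z$ sum to zero and have Euclidean norm at most $2\tau^2$.

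Let $H_0$ be the sum (7) over all edges of the graph, so that a plain edge contributes its length. By (9), the objective (1) equals, up to an additive constant,

$$J(\mathbf A)=\tfrac12\|\mathbf A-\mathbf T_\theta\|_F^2+H_0+R,\qquad R=\langle\mathbf A,\mathbf T_\theta-\mathbf T_0-\mathbf Z\rangle+\sum_e(\lambda w_e-1)\|\mathbf a_e\| .$$

The rows of $\mathbf T_\theta-\mathbf T_0-\mathbf Z$ sum to zero, so in $R$ we may replace each $\boldsymbol\alpha_i$ by $\mathbf r_i=\boldsymbol\alpha_i-\boldsymbol\alpha_o$.

*Step 1: the remainder is small.* Let $\Sigma$ be the sum of $\|\mathbf r_i\|$ over all drivers. We claim that, for every $\mathbf A$,

$$|R|\le o(1)H_0+o(\tau)\Sigma . \tag{13}$$

A driver in the original copy and its edge from the hub contribute

$$\theta\tau\big(\langle\mathbf d,\mathbf r_i\rangle-\|\mathbf d\|_2^2\|\mathbf r_i\|\big)+O(\tau^2)\|\mathbf r_i\| .$$

The bracket is continuous and positively homogeneous, and it vanishes wherever $\pi_{\mathbf d}$ does. For each $\gamma>0$, compactness gives a constant $K_\gamma$ such that its absolute value is at most $\gamma\|\mathbf r_i\|+K_\gamma\pi_{\mathbf d}(\mathbf r_i)$. Letting $\gamma\to0$ slowly shows that these terms obey (13). The same holds for the mirror drivers.

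The plain edges and the leaves contribute $O(\tau)H_0$. Averaging over its drivers shows that a source has $\|\mathbf r_i\|\le(H_0+\Sigma)/M$. By Lemma 5, the two chains and their sources then contribute $O(\tau)(H_0+\Sigma/M)$. Since $M\to\infty$, this proves (13).

*Step 2: the solution is close to $\mathbf T_\theta$.* Put $B=\|\mathbf A-\mathbf T_\theta\|_F$. Averaging over the leaves gives $\|\boldsymbol\alpha_o\|\le\kappa B/\sqrt M+H_0/M$. Hence

$$\Sigma=O(\sqrt MB+M\tau+H_0). \tag{14}$$

Consider the following candidate. The hub and the leaves are at zero, each driver is at its row of $\mathbf T_\theta$, each source is at the position of its drivers, and both chains are drawn canonically. By (6) and Lemma 5, it has $H_0=O(\tau)$, $B=O(\tau)$ and $\Sigma=O(M\tau)$. Since $M\tau\to\infty$, its value of $J$ is $o(M\tau^2)$.

For the solution, (13) and (14) now give

$$\tfrac12B^2+(1-o(1))H_0\le o(\tau)\sqrt MB+o(M\tau^2).$$

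Therefore $B^2+H_0=o(M\tau^2)$.

*Step 3: the two assertions.* It follows that $\boldsymbol\alpha_o=o(\tau)$. The same averaging over the drivers places the sources at $(1+\theta)\tau\mathbf d+o(\tau)$ and $(5+\theta)\tau\mathbf d+o(\tau)$. This gives assertion 1.

Every vertex $i$ of the chain has $\|\boldsymbol\alpha_i\|_2\le B=o(\tau^{1/4})$. For small $\tau$, the quantities $\mathbf g_i=\boldsymbol\alpha_i-\mathbf z_i$ and $\mu_e=\lambda w_e$ therefore obey the bounds in (8), and $\lambda\ge1/2$.

The solution of (1) also minimizes the convex function obtained by replacing the quadratic term with its linearization at that solution. Hold the hub, the inputs of stage $j$ and all vertices outside stages $j,\dots,k$ fixed. By (9), what remains of this function is (8), up to a constant. This gives assertion 2. ∎

### Proof of Theorem 3

Fix $\tau$ as in Lemma 7. Then $M$ is a constant, so the graph has $O(k)$ vertices and edges. The hub's row of $\mathbf X_0$ is zero by mirror symmetry. Every other vertex meets a bounded number of edges with $\boldsymbol\phi_e\ne\mathbf 0$. So all rows of $\mathbf X_0$ are bounded by a constant.

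Take any perturbation allowed by Lemma 7, and work in the original copy. Call the sources *pair 1*, and call the outputs of stage $j$ *pair $j+1$*. A closed interval of values of $\theta$ is a *sweep* for a pair if:

- the pair is aligned, with ratio in $[2,4]$, throughout the interval; and
- the ratio is 2 at one end and 4 at the other.

By Lemma 7, pair 1 is aligned on $[0,7]$. Its ratio is continuous, above 4 at $\theta=0$, and below 2 at $\theta=7$. So pair 1 has a sweep.

Consider a sweep for pair $j\le k$, with ratio $s$. By Lemmas 6 and 7, pair $j+1$ is aligned throughout it, and its ratio $s'$ is within $1/5$ of $1+4|s-3|$. Start at the end where $s=2$, and move until $s$ first equals 3. On this part, $s\le3$, and $s'$ passes continuously from at least $4.8$ to at most $1.2$. The part therefore contains a sweep for pair $j+1$.

On that smaller sweep, $s'\ge2$ forces $|s-3|\ge0.2$, so $s\le2.8$. By Lemma 6, the probe of stage $j$ is eliminable throughout it. Starting instead from the end where $s=4$, we obtain a sweep for pair $j+1$ on which $s\ge3.2$. There the probe of stage $j$ is nowhere eliminable.

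By induction, each of the $2^k$ patterns of the probes holds on some interval of values $\lambda\ge1/2$.

Finally, multiplying the data and $\lambda$ by the same positive constant multiplies the solution by that constant. We rescale $\mathbf X_0$ into the unit ball in this way and choose $\eta$ small enough. ∎

### Proof of Corollary 1

Take the instance of Theorem 3, and let $L=\lceil1+K'\sigma^2\log k\rceil$ for a large constant $K'$. Give the original edges weight $L$. Attach $L-1$ new leaves to each vertex, with the same unperturbed data point as that vertex.

By Markov's inequality, $\|\mathbf X\|_F\le2\sqrt{n(1+p\sigma^2)}$ with probability at least $3/4$. Choose the weights of the new edges so large that, on this event, Lemma 1 makes them all eliminable for $\lambda\ge\eta$. Up to a constant, the objective then reduces to $L$ times the original objective, with the data averaged over each group of $L$ vertices.

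Each coordinate of the averaged noise has variance $\sigma^2/L\le1/(K'\log k)$. For large $K'$, a union bound shows that all $O(k)$ averaged noise vectors have Euclidean norm at most $\eta$ with probability at least $3/4$. Theorem 3 therefore applies with probability at least $1/2$.

For fixed $\sigma$, this gives $\mathbb EN\ge2^{\Omega(n/\log n)}$, which no polynomial bounds. The converse is Theorem 2. ∎
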